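# Logrolling: How Close Can a Cluster-Wide Objective Get to Budget-Optimal GPU Allocation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A customer who trains models on rented GPUs must trade cost against average job completion time (JCT). Li et al. derived the optimal policy, BOA, and argued that earlier schedulers fall short because they maximize cluster-wide efficiency. We ask how close *any* cluster-wide function of the jobs' speedups can get to BOA.

For homogeneous GPUs, concave sublinear speedups, fractional allocations and free rescaling, we find the exact worst-case answer. Given $\beta\in(1,2]$ times BOA's budget and a suitable autoscaler, maximizing the sum of log-speedups (proportional fairness, PF) yields at most $\beta^2/(4(\beta-1))$ times BOA's average JCT. Thus PF matches BOA with twice the budget, and it is within $4/3$ of BOA in both metrics at once. For each $\beta<2$, no symmetric increasing objective has a better guarantee, even with Poisson arrivals and an autoscaler that knows the future. With speedups measured against each job's minimum allocation, every power mean with real exponent $p\le1$, $p\ne0$, has unbounded loss.

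With heterogeneous GPUs, PF's two constants become exactly $e$ and $e^{1/e}$. For Poisson arrivals of independent jobs whose speedup functions do not change, the homogeneous guarantee also holds without autoscaling in the large-system limit.

## 1 Introduction

Training jobs are elastic, and so are the cloud clusters that run them. In the *GPU rental problem* of Li et al. (2026a), a customer chooses the cluster size and each job's allocation over time, to minimize average JCT under a time-average budget. Their *Budget-Optimal Allocation* (BOA) policy solves this problem when rescaling is free.

The schedulers that BOA competes with (Qiao et al., 2021; Subramanya et al., 2023; Zhang et al., 2025) follow a different design. One component picks the cluster size. A second divides the cluster so as to maximize a score computed from the jobs' current speedups. We call such schedulers *objective-based*. Li et al. conclude that the usual score, speedup per GPU, is the wrong one. This raises a natural question: **is there a right one?**

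**Why the question is hard.** An objective-based scheduler has a lot of freedom. Its score need not be additive or concave, and it may change over time. Its autoscaler may offset a poor score, for example by renting GPUs in short bursts. A lower bound must cover all of these options. An upper bound must relate an instantaneous score to two long-run metrics, for every mix of jobs.

**Existing results do not measure the gap.** Maximizing total speedup is known to be suboptimal, even in large systems (Li et al., 2026b). To our knowledge, no worst-case bound relative to BOA was known for any cluster-wide objective, and no lower bound was known for the design as a whole.

**Our answer: take logarithms.** In homogeneous clusters, the sum of log-speedups has the best possible worst-case guarantee. Table 1 summarizes our results.

| Scheduler | Budget factor needed to match BOA's JCT | Best common factor on budget and JCT |
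|---|---|---|
| PF | $2$ | $4/3$ |
| Any objective, any autoscaler | at least $2$ | at least $4/3$ |
| Power mean ($p\le 1$, $p\neq0$), any autoscaler | unbounded | unbounded |
| Efficiency target, any allocation rule | unbounded | unbounded |
| PF, heterogeneous GPUs | $e$ | $e^{1/e}\approx1.445$ |

*Table 1: Worst-case factors in the model of Section 3, where rescaling is free. The first four rows are for homogeneous GPUs.*

**Contributions.**

- We determine PF's exact worst-case tradeoff between extra budget and extra JCT, in homogeneous and heterogeneous clusters. Arrivals may be bursty, and speedup functions may change during training (Sections 4.1 and 4.2).
- We extend the homogeneous guarantee to large fixed-size clusters with Poisson arrivals of independent single-epoch jobs (Section 4.3).
- We prove a matching lower bound for all objective-based schedulers in homogeneous clusters (Section 5.1).
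- We show that the total-speedup objective and the efficiency target each cause unbounded loss on their own (Sections 5.2 and 5.3).

## 2 Background

### 2.1 Cluster-Wide Objectives

Suppose the jobs in a cluster of $K$ GPUs have speedups $v_1,\dots,v_N$. The *cluster efficiency* is $\sum_\ell v_\ell/K$. Pollux (Qiao et al., 2021) offers the power means $(\frac1N\sum_\ell v_\ell^p)^{1/p}$ as objectives, with $p$ as a fairness knob. Taking $p=1$ maximizes efficiency. The limit $p\to0$ maximizes $\prod_\ell v_\ell$, which is known as Nash welfare or proportional fairness (Nash, 1950; Kelly et al., 1998).

### 2.2 Prior Work

**Approach 1: Stochastic models.** Eager et al. (1989) bound the tradeoff between speedup and efficiency for one job. For a stream of jobs in a fixed cluster, Berg et al. (2017) study equal sharing and greedy efficiency maximization. Li et al. (2026b) give two policies that are optimal in the large-system limit, and they show that the greedy policy is not. That paper and BOA are the closest work to ours. They construct optimal policies, whereas we determine the limit of a whole class of schedulers.

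**Approach 2: Speed augmentation.** Building on Edmonds (2000) and Im et al. (2018), Jäger et al. (2026) show that PF with speed $2+\varepsilon$ is $O(1/\varepsilon)$-competitive for flow time, in a class of problems that includes concave speedup curves. Our results are incomparable to theirs. Our benchmark can resize its cluster, and our augmentation is money, which cannot accelerate a sequential job.

**Approach 3: Fairness and efficiency loss.** Bonald and Roberts (2014) show that PF is the only scale-invariant utility-based allocation. Our Theorem 5.3 is a quantitative counterpart. The constant $4/3$ also appears in selfish routing (Roughgarden and Tardos, 2002) and in proportional bidding (Johari and Tsitsiklis, 2004), where it is optimal within a class of mechanisms (Johari and Tsitsiklis, 2009). Those results concern equilibria of games, but we borrow their step of replacing a concave function by its tangent and maximizing a quadratic (see Correa et al., 2013). The constant $e^{1/e}$ appears in a different problem, approximating Nash welfare itself (Barman et al., 2018).

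## 3 Our Model

We follow Li et al. (2026a). Clusters are homogeneous except in Section 4.2.

**Training jobs.** There are finitely many classes. Class $i$ has arrival rate $\lambda_i$ and minimum allocation $\mathcal K_i$, and $\lambda=\sum_i\lambda_i$. Its jobs pass through finitely many epochs. Work of epoch $j$ arrives at long-run rate $\rho_{ij}$ and is processed at speed $s_{ij}(k)$ on $k$ GPUs.

We measure work so that $s_{ij}(\mathcal K_i)=1$. Speed then equals the normalized speedup that Li et al. use to define cluster efficiency. A width $k<\mathcal K_i$ stands for time-slicing, with $s_{ij}(k)=k/\mathcal K_i$.

**Cost-performance tradeoff.** Let $T$ be a policy's long-run average JCT and $B$ its time-average cost, both defined as upper limits. A *fixed-width* policy runs epoch $j$ of class $i$ on $k_{ij}$ GPUs without queueing, so

$$
\lambda T=\sum_{i,j}\frac{\rho_{ij}}{s_{ij}(k_{ij})},\qquad B=\sum_{i,j}\frac{\rho_{ij}\,k_{ij}}{s_{ij}(k_{ij})}. \tag{1}
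$$

Let $b_{\min}$ be the smallest such cost. For a budget $b\ge b_{\min}$, let $T_{\rm BOA}(b)$ be the infimum of $T$ in (1) subject to $B\le b$. Time-slicing does not change this value, since it adds time without saving money.

**Definition 3.1 (Objective-based scheduler).** At each time $t$, the scheduler rents $K(t)$ GPUs and divides them to maximize $F_t(v_1,\dots,v_N)$, where $v_1,\dots,v_N$ are the speeds of the jobs present. The function $F_t$ is symmetric, and it strictly increases when all of its arguments strictly increase. Otherwise $F_t$ and $K(t)$ are arbitrary. Both may depend on the workload, the budget and the future.

**Modeling assumptions.** We make three assumptions. First, arrival rates and mean work per epoch exist as finite long-run averages. Second, each $s_{ij}$ is non-decreasing and concave on all of $[0,\infty)$, which rules out superlinear speedup. Third, allocations may be fractional and rescaling is free.

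## 4 Proportionally Fair Rental

We pair the PF objective with an autoscaler that rents GPUs as long as they raise the sum of log-speedups by at least $1/\kappa$ per GPU.

**Definition 4.1 (PF policy).** For $\kappa>0$, the policy $\mathrm{PF}(\kappa)$ gives a job with current speedup function $s$ a width that maximizes $\ln s(k)-k/\kappa$. It rents the sum of these widths. Let $T_{\rm PF}(b)$ be the infimum of the average JCT over PF policies with cost at most $b$.

Summing over jobs shows that no other division of the same GPUs has a larger product of speeds. Hence $\mathrm{PF}(\kappa)$ is both objective-based and fixed-width. Arrival rates and job sizes enter only through the choice of $\kappa$.

Our analysis rests on one property of PF.

**Lemma 4.2 (Going faster costs money; informal version of Lemma A.2).** *A width that makes a job faster than its PF width costs at least half as much. This remains true in aggregate, even if some jobs are slowed down to pay for others.*

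### 4.1 PF in Homogeneous Clusters

**Theorem 4.3.** *For every homogeneous workload, every $b\ge b_{\min}$ and every $\beta\in(1,2]$,*

$$
T_{\rm PF}(\beta b)\le\frac{\beta^2}{4(\beta-1)}\,T_{\rm BOA}(b).
$$

*In particular, $T_{\rm PF}(2b)\le T_{\rm BOA}(b)$ and $T_{\rm PF}(\tfrac43b)\le\tfrac43T_{\rm BOA}(b)$.*

**Where the factor 2 comes from.** The PF width $k$ is at most $\kappa$, and the tangent to $s$ at $k$ gives $s(k')/s(k)\le1-k/\kappa+k'/\kappa$ for all $k'$. Multiplying by $(1+k/\kappa)/s(k')$ yields

$$
\frac{1+k/\kappa}{s(k)}\le\frac{1+2k'/\kappa}{s(k')}.
$$

By (1), $\lambda T+B/\kappa\le\lambda T'+2B'/\kappa$ for any fixed-width competitor with metrics $T'$ and $B'$. If $\kappa$ is chosen so that $B=2B'$, the cost terms cancel. Appendix A gives the full proof.

### 4.2 PF in Heterogeneous Clusters

We now give each epoch a menu of *configurations*, each with a positive hourly price and a positive speed. The menu may consist of all widths on finitely many GPU types, each type having a concave speedup function as in Section 3. It may also be any finite list, such as integer widths with measured, non-concave speeds.

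Let $s_{ij}(k)$ be the best speed obtainable for at most $k$ dollars per hour from a single, possibly time-sliced, configuration. This function need not be concave. However, it is *sublinear*: it is continuous, non-decreasing and linear with positive slope near $0$, and $s_{ij}(k)/k$ is non-increasing.

Equation (1) and Definition 4.1 apply with widths measured in dollars per hour. As with BOA's routing fractions, a policy may split an epoch's load among several widths, and (1) is averaged accordingly. BOA may split arbitrarily. PF splits only among tied maximizers.

**Theorem 4.4.** *For every heterogeneous workload, every $b\ge b_{\min}$ and every $\beta\in(1,e]$,*

$$
T_{\rm PF}(\beta b)\le\frac{\beta}{e\ln\beta}\,T_{\rm BOA}(b).
$$

*For each $\beta\in(1,e)$ this factor is tight for PF, already with one class and three GPU types.*

The factor is $1$ at $\beta=e$, and it equals $\beta$ at $\beta=e^{1/e}$. An implementation need not time-slice: running the selected configuration without pauses costs the same and finishes no later.

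### 4.3 PF in Fixed-Size Clusters

In a fixed-size cluster, jobs slow each other down and (1) no longer applies. For large systems with steady traffic, the guarantee survives.

**Theorem 4.5.** *Fix homogeneous single-epoch classes, $b\ge b_{\min}$ and $\beta\in(1,2]$. In system $d$, the classes arrive as independent Poisson processes with rates $d\lambda_i$ and have independent, identically distributed work within each class. The cluster starts empty, has exactly $\beta bd$ GPUs, and always maximizes the product of the speeds. Its average JCT $T^{(d)}$ satisfies*

$$
\limsup_{d\to\infty}T^{(d)}\le\frac{\beta^2}{4(\beta-1)}\,T_{\rm BOA}(b).
$$

Here $T_{\rm BOA}(b)$ is also BOA's average JCT in system $d$ with budget $bd$. The scheduler uses no arrival rates or job sizes, and job sizes need only a finite mean. The proof is in Appendix B.

## 5 Can Another Objective Do Better?

We answer three questions. (Q1) Does any objective have a better guarantee than PF? (Q2) How do the usual objectives compare? (Q3) What does an efficiency target accomplish? The proofs are in Appendix C.

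### 5.1 No Objective Beats PF

**Lemma 5.1 (Cheaper acceleration wins; informal version of Lemma C.2).** *If one job is always cheaper to accelerate than another, an objective-based scheduler never runs it slower.*

Otherwise the scheduler could exchange the two speeds, keep its score, and have GPUs left over. BOA can reverse this order. It may leave a job at an efficient width, and instead accelerate a job whose total cost barely depends on its width.

**Theorem 5.2.** *For every $\beta\in(1,2)$ and $\varepsilon>0$, there are a budget $b$ and a Poisson workload with two single-epoch classes on which every objective-based scheduler with cost at most $\beta b$ has*

$$
T\ge\Big(\frac{\beta^2}{4(\beta-1)}-\varepsilon\Big)T_{\rm BOA}(b).
$$

Letting $\beta\downarrow1$ shows that at *equal* budgets, no objective-based scheduler is within a constant factor of BOA.

### 5.2 Only Logarithmic Utilities Have Bounded Loss

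**Theorem 5.3.** *Let $U$ be concave and differentiable on $(0,\infty)$, with $U'>0$ and $U(0)=U(0+)$. Suppose $vU'(v)$ is not bounded between two positive constants on $[1,\infty)$. Then for every $C$ there are a two-class Poisson workload and a budget $b$ on which every scheduler that maximizes $\sum_\ell U(v_\ell)$, with any autoscaler, has $B\ge Cb$ or $T\ge C\,T_{\rm BOA}(b)$.*

Taking $U(v)=v^p/p$ covers every real $p\le1$ except $0$, and in particular cluster efficiency.

**The role of normalization.** Pollux itself divides each job's speed by its speed on an equal share of the current cluster. PF is unaffected by this change, and Theorem 5.2 still holds for such power means when $p\le0$ (Appendix C.2). We do not claim Theorem 5.3 for that normalization.

### 5.3 An Efficiency Target Is a Budget

Li et al. note that no analysis predicts the cost of an autoscaler that targets a given efficiency. With free rescaling and a target that is met, there is a simple formula. Let $\rho=\sum_{i,j}\rho_{ij}$.

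**Theorem 5.4.** *Suppose a policy has finite average JCT and keeps cluster efficiency in $[c_-,c_+]\subset(0,\infty)$ whenever it rents GPUs. Then $\rho/c_+\le B\le\rho/c_-$. Moreover, for every $C$ there are a periodic workload and a budget $b$ on which every such policy with $c_+\le2c_-$ has $B\ge Cb$ or $T\ge C\,T_{\rm BOA}(b)$.*

The bands used by Li et al. satisfy $c_+\le2c_-$. A budget $b$ therefore amounts to a *long-run* efficiency of at least $\rho/b$. The loss comes from imposing that efficiency at every instant.

**Takeaway.** In our homogeneous model, the total-speedup objective and the efficiency target can each be arbitrarily bad. Replacing them with PF and a fixed $\kappa$ leaves a factor of $4/3$, which no objective-based scheduler can remove.

## 6 Conclusion

We determined the worst-case price of scheduling by a cluster-wide objective in homogeneous clusters with free rescaling, and showed that PF attains it. Our lower bounds use very large widths, so they do not predict the gap on any particular trace.

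Two directions remain open. First, our upper bounds ignore rescaling overheads, and Theorem 4.5 does not cover speedup functions that change during training. Second, Theorem 4.4 is tight for PF, but we do not know whether another objective does better in heterogeneous clusters.

## A Proofs for Elastic Clusters

We prove Theorems 4.3 and 4.4 together through three lemmas. The concave functions of Section 3 are a special case of sublinear functions.

### A.1 Structural lemmas

**Lemma A.1.** *Let $s$ be sublinear. Maximizers of $\ln s(k)-k/\kappa$ exist and lie in $(0,\kappa]$. Let $k$ be one, let $k'>0$, and put $y=k/\kappa$ and $y'=k'/\kappa$. Then*

$$
s(k')/s(k)\le e^{-y}(1+ey'). \tag{2}
$$

*If $s$ is concave, the maximizer is unique and*

$$
s(k')/s(k)\le1-y+y'. \tag{3}
$$

*Proof.* The function being maximized is continuous and tends to $-\infty$ at $0$. For $z>\kappa$, sublinearity gives $\ln s(z)-\ln s(\kappa)\le\ln(z/\kappa)<(z-\kappa)/\kappa$. This proves the first claim.

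Optimality gives $s(k')/s(k)\le e^{y'-y}$. If $y'\le1$, then $e^{y'}\le1+ey'$. If $y'>1$, then $s(k')\le y's(\kappa)\le y'e^{1-y}s(k)$. In both cases (2) follows.

Now let $s$ be concave, and compare $k$ with $k+\theta(k'-k)$ for $\theta\in(0,1)$. Concavity and optimality give

$$
\ln\Big(1+\theta\Big(\frac{s(k')}{s(k)}-1\Big)\Big)\le\theta(y'-y).
$$

Dividing by $\theta$ and letting $\theta\downarrow0$ proves (3). A second maximizer $k'$ would have $s(k')/s(k)=e^{y'-y}>1+y'-y$, contradicting (3). ∎

Define constants $u$ and $\alpha$ by

$$
\text{concave case: } u=\frac1{\beta-1},\ \alpha=\frac{\beta^2}{4(\beta-1)};\qquad
\text{sublinear case: } u=\frac1{\ln\beta},\ \alpha=\frac{\beta}{e\ln\beta}.
$$

**Lemma A.2.** *If $\mathrm{PF}(\kappa)$ has metrics $T,B$ and any fixed-width policy has metrics $T',B'$, then*

$$
\lambda T+\frac{uB}{\kappa}\le\alpha\lambda T'+\frac{u\beta B'}{\kappa}. \tag{4}
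$$

*Proof.* We claim that

$$
(1+uy)\,\frac{s(k')}{s(k)}\le\alpha+u\beta y'.
$$

In the concave case this follows from (3), because $(1+uy)(1-y)\le(1+u)^2/(4u)=\alpha$ and $1+uy\le1+u=u\beta$.

In the sublinear case, the inequality $z\le e^{z-1}$ gives $1+uy=u(1/u+y)\le ue^{1/u+y-1}=\alpha e^y$. The claim then follows from (2) and $e\alpha=u\beta$.

Divide the claim by $s(k')$ and average over any splitting by the two policies. Multiplying by $\rho_{ij}$ and summing gives (4). ∎

**Lemma A.3.** *Let $c\ge b_{\min}$. Either some PF policy costs exactly $c$, or there are PF policies with cost at most $c$ and arbitrarily large $\kappa$.*

*Proof.* Let $S$ be the set of $\kappa$ for which some $\mathrm{PF}(\kappa)$ policy without splitting costs at most $c$. For small $\kappa$, every speedup function is linear on $[0,\kappa]$, so the cost is $b_{\min}$. Hence $S$ is nonempty. If $S$ is unbounded we are done, so suppose $\bar\kappa=\sup S<\infty$.

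Any maximizer $k$ satisfies $k\le\kappa$ and $s(k)\ge s(\kappa)/e$. Hence the maximizers for $\kappa$ near $\bar\kappa$ lie in a compact subset of $(0,\infty)$. By continuity, their limit points as $\kappa\to\bar\kappa$ are maximizers for $\bar\kappa$.

Approaching $\bar\kappa$ within $S$ gives a $\mathrm{PF}(\bar\kappa)$ policy with cost at most $c$. Approaching from above gives one with cost at least $c$. Some split between the two costs exactly $c$. In the concave case the two policies coincide, so no splitting is needed. ∎

### A.2 The upper bounds

Take any fixed-width policy with $B'\le b$, and apply Lemma A.3 with $c=\beta b$. If a PF policy has $B=\beta b$, then (4) gives $T\le\alpha T'$. Otherwise, (4) gives $T\le\alpha T'+u\beta b/(\lambda\kappa)$ for PF policies with cost at most $\beta b$ and arbitrarily large $\kappa$.

In both cases $T_{\rm PF}(\beta b)\le\alpha T'$. Taking the infimum over $T'$ proves the inequalities in Theorems 4.3 and 4.4. ∎

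### A.3 Tightness in heterogeneous clusters

Let $y=1-\ln\beta\in(0,1)$. One class arrives at rate $1$ with unit work, and a job gains nothing from a second GPU. There are three GPU types, where $\eta$ is small and $L$ is large.

| Type | Price | Speed | Cost per job |
|---|---|---|---|
| slow | $\eta$ | $1$ | $\eta$ |
| medium | $y$ | $e^y$ | $ye^{-y}$ |
| fast | $L$ | $eL$ | $1/e$ |

Let $b=y/e$, so that $\beta b=ye^{-y}$. BOA can send a fraction $y-e\eta$ of the jobs to the fast type and the rest to the slow type. Hence $T_{\rm BOA}(b)\le1-y+e\eta+1/(eL)$.

PF gives a type with price $x$ and speed $\sigma$ the score $\max_{0<\theta\le1}[\ln(\theta\sigma)-\theta x/\kappa]$. This equals $\ln\sigma-x/\kappa$ if $\kappa\ge x$, and $\ln(\sigma\kappa/x)-1$ otherwise. The second expression is always an upper bound, so the fast type scores at most $\ln\kappa$. There are three cases.

- If $\kappa<y$, the medium type scores $\ln\kappa+(y-1-\ln y)>\ln\kappa$.
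- If $y\le\kappa<1$, it scores $y(1-1/\kappa)\ge\kappa-1>\ln\kappa$.
- If $\kappa\ge1$, it scores at least $0$, so the slow type is unused. Since $1/e>ye^{-y}$, any use of the fast type would push the cost above $\beta b$.

Thus no PF policy with cost at most $\beta b$ uses the fast type, and $T_{\rm PF}(\beta b)\ge e^{-y}$. As $\eta\to0$ and $L\to\infty$, the ratio of our two bounds tends to $e^{-y}/(1-y)=\beta/(e\ln\beta)$. ∎

## B Proof for Fixed-Size Clusters

Let $k_i(\kappa)$ be the PF width of class $i$ and $\sigma_i(\kappa)$ its speed. Let $T(\kappa)$ and $B(\kappa)$ be the values of (1) for $d=1$. Put $c=\beta b$ and $K=cd$. Call a time *$\kappa$-crowded* if the widths $k_i(\kappa)$ of the jobs present sum to more than $K$.

**Lemma B.1.** *If $\kappa<\kappa'$, then $0\le k_i(\kappa')-k_i(\kappa)\le\kappa'-\kappa$. Hence $\sigma_i(\kappa)$ and $B(\kappa)$ are non-decreasing.*

*Proof.* Let $\Delta=k_i(\kappa')-k_i(\kappa)$. Apply (3) at $\kappa$ and at $\kappa'$, and multiply:

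$$
1\le\Big(1+\frac\Delta\kappa\Big)\Big(1-\frac\Delta{\kappa'}\Big)=1+\frac{\Delta(\kappa'-\kappa-\Delta)}{\kappa\kappa'}.
$$

So $0\le\Delta\le\kappa'-\kappa$. The second claim follows because $s(k)$ and $k/s(k)$ are non-decreasing. ∎

**Lemma B.2.** *At a time that is not $\kappa$-crowded, every class-$i$ job has speed at least $\sigma_i(\kappa)$.*

*Proof.* A slower job would hold less than its $\mathrm{PF}(\kappa)$ width. Then either some GPUs are idle, or another job holds more than its own $\mathrm{PF}(\kappa)$ width. Each function $\ln s(k)-k/\kappa$ is concave with a unique maximizer. A small transfer to the slow job would therefore strictly raise the sum of log-speeds, a contradiction. ∎

**Lemma B.3.** *If $B(\kappa^*)<c$, then $\limsup_dT^{(d)}\le T(\kappa^*)$.*

*Proof.* Write $\langle\cdot\rangle$ for the upper long-run time average, and let $N$ be the number of jobs in the cluster. A class-$i$ job with work $X$ is *$\kappa$-late* if it is still present at age $X/\sigma_i(\kappa)$ or beyond. Let $L_\kappa$ count these jobs.

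By Lemma B.2, a job spends at most $X/\sigma_i(\kappa)$ uncrowded time in the cluster. Up to any time, it has therefore been late for no longer than it has been present at crowded times. Hence

$$
\langle L_\kappa\rangle\le\langle N\,\mathbf 1\{\kappa\text{-crowded}\}\rangle. \tag{5}
$$

We show that $\langle L_\kappa\rangle=o(d)$, first for a small $\kappa$ and then, in finitely many steps, for $\kappa^*$.

**Base case.** Let $\kappa_1=\min(\kappa^*,\min_i\mathcal K_i)$ and $M=K/\kappa_1$. For $\kappa\le\kappa_1$ we have $k_i(\kappa)=\kappa$. Lemma B.2 with $\kappa=\min(\kappa_1,K/N)$ shows that each job has speed at least $\sigma_i(\kappa_1)\min(1,M/N)$.

Feed the same arrivals to a queue $Q$ in which a job needs $X/\sigma_i(\kappa_1)$ units of service, and each of the $N_Q$ jobs is served at rate $\min(1,M/N_Q)$. As long as every job is at least as far along in the cluster as in $Q$, we have $N\le N_Q$, so the cluster serves each of its jobs at least as fast. By induction over arrivals and departures, $N\le N_Q$ at all times.

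The queue $Q$ is a processor-sharing queue with Poisson arrivals and offered load $a=db_{\min}/\kappa_1<M$. For any service distribution with finite mean, such a queue is stable and has long-run distribution

$$
\pi(n)\propto\prod_{m=1}^n\frac{a}{\min(m,M)}
$$

(Cohen, 1979; Kelly, 1979, Section 3.3). For $m\ge m_0=\lceil(a+M)/2\rceil$, each factor is at most $r=2a/(a+M)$, which is less than $1$ and independent of $d$. So $\pi(n)\le r^{n-m_0}$ for $n\ge m_0$.

A time is $\kappa_1$-crowded exactly when $N>M$, and $M-m_0=\Theta(d)$. By (5),

$$
\langle L_{\kappa_1}\rangle\le\sum_{n>M}n\,\pi(n)\to0.
$$

**Inductive step.** Put $g=(c-B(\kappa^*))/3$ and $h=g\kappa_1/b_{\min}$. Suppose $\langle L_\kappa\rangle=o(d)$ for some $\kappa\in[\kappa_1,\kappa^*)$, and let $\kappa'=\min(\kappa+h,\kappa^*)$.

Run the elastic policy $\mathrm{PF}(\kappa)$ on the same arrivals. Let $N_\kappa$ be its number of jobs and $D_\kappa$ its number of GPUs. Every job in the cluster that is not $\kappa$-late is also present in this system. Thus $N\le N_\kappa+L_\kappa$. By Lemmas A.1 and B.1, the $\kappa'$-widths of the cluster's jobs sum to at most

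$$
Y+\kappa^*L_\kappa,\qquad\text{where }Y=D_\kappa+hN_\kappa.
$$

The elastic system is an $M/G/\infty$ queue, so in the long run its class counts are independent Poisson variables. Their total mean is at most $db_{\min}/\kappa_1$. Hence $Y$ has mean at most $d(B(\kappa^*)+g)=d(c-2g)$ and variance $O(d)$.

At a $\kappa'$-crowded time, either $Y>d(c-g)$ or $L_\kappa>dg/\kappa^*$. By the inequalities of Chebyshev and Markov, the fraction $\epsilon_d$ of such times tends to $0$. By (5) and Cauchy–Schwarz,

$$
\langle L_{\kappa'}\rangle\le\langle L_\kappa\rangle+\sqrt{\langle N_\kappa^2\rangle\,\epsilon_d}=o(d).
$$

**Conclusion.** The step $h$ does not depend on $d$, so finitely many steps reach $\kappa^*$. Therefore $\langle N\rangle\le d\lambda T(\kappa^*)+o(d)$. The cluster regenerates whenever $Q$ empties, so Little's law applies and proves the lemma. ∎

*Proof of Theorem 4.5.* For $\beta'\in(1,\beta)$, Lemma B.3 gives $\limsup_dT^{(d)}\le T_{\rm PF}(\beta'b)$. Apply Theorem 4.3 and let $\beta'\uparrow\beta$. ∎

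## C Proofs of the Lower Bounds

All classes in this appendix have one epoch, deterministic work and minimum allocation $1$. In C.2 and C.3 there are two classes, *wide* and *narrow*. We specify a class by the number of GPUs $w(v)$ that it needs to reach speed $v$. Each $w$ is increasing and convex with $w(v)=v$ on $[0,1]$, so its inverse is a valid speedup function. Statements about Poisson workloads hold almost surely.

### C.1 Grouping Poisson arrivals

Let wide and narrow jobs arrive as independent Poisson processes with rates $m\Lambda$ and $n\Lambda$, for positive integers $m$ and $n$. A *group* consists of $n$ narrow jobs followed by $m$ wide jobs, all arriving within time $\delta$. Let $T_G$ be the total JCT of a group. Let $B_G$ be the GPU-hours that it uses within a fixed finite horizon after its first arrival.

**Lemma C.1.** *Fix $m,n,\delta$ and $\eta>0$. For large $\Lambda$, any policy that satisfies $a_1T_G+a_2B_G\ge a_3$ on every group, with constants $a_1,a_2,a_3>0$, has*

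$$
a_1\lambda T+a_2B\ge(1-\eta)\Lambda a_3.
$$

*Proof.* Cut time into windows of length $\delta/2$. Form as many disjoint groups as possible from the narrow jobs of each window and the wide jobs of the next. The numbers of groups are i.i.d. across windows, with mean $(1-o(1))\Lambda\delta/2$ as $\Lambda\to\infty$. So for large $\Lambda$, groups form at long-run rate at least $(1-\eta)\Lambda$. Sum the inequality over the groups whose horizon ends by time $t$, divide by $t$, and take upper limits. ∎

### C.2 Proof of Theorem 5.2

Every job has work $A$, where $A$ is large. The wide and narrow classes have, respectively,

$$
w_1(v)=v+A(v-1)^+,\qquad w_2(v)=v+(A-1)(v-A)^+.
$$

**Lemma C.2.** *Under an objective-based scheduler, the speeds $v_1$ of a wide job and $v_2$ of a narrow job present at the same time satisfy $v_1\le\max(1,v_2)$.*

*Proof.* The function $w_1-w_2$ is zero on $[0,1]$ and strictly increasing afterwards. If $v_1>\max(1,v_2)$, exchanging the two speeds saves $(w_1-w_2)(v_1)-(w_1-w_2)(v_2)>0$ GPUs. By symmetry, $F_t$ is unchanged. Dividing the saved GPUs among all jobs strictly raises every speed, and hence $F_t$. This is a contradiction. ∎

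The lemma also holds for equal-share normalization with $p<0$. That scheduler minimizes $\sum_\ell\omega_\ell v_\ell^p$, where $\omega_\ell=s_\ell(K/N)^{-p}$. The narrow job's weight is at least the wide job's, so the exchange does not increase this sum. The rest of the proof uses no other property of the scheduler.

**The scheduler.** Let $x=m/n$ and $H=(m+n)(1+x)$, and use the horizon $H+\delta$. We claim that every group satisfies

$$
\frac{T_G}{m+n}+\frac{B_G}{nA^2}\ge1+x-\xi,\qquad\text{where }\xi=\delta+\frac{2+xH}{A}. \tag{6}
$$

If some wide job has JCT above $H$, the first term suffices. Otherwise each wide job costs at least $A(A-H)$, because $w_1(v)\ge A(v-1)$.

Let $\tau$ be the minimum of $1$ and the JCTs of the group's wide jobs. For a narrow job $\ell$ with JCT $T_\ell$, let $\tau_\ell=\min(\tau,T_\ell)$. Let $\bar\tau$ be the average of the $\tau_\ell$. Then $T_G\ge(m+n)\bar\tau$.

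If $\tau_\ell<1$, then job $\ell$ does at least $A-1$ work within time $\tau_\ell+\delta$ of its arrival. This is clear when $\tau_\ell=T_\ell$. Otherwise some wide job has JCT $\tau=\tau_\ell$, and it finishes within $\tau_\ell+\delta$ of job $\ell$'s arrival. By then, job $\ell$ has either finished or been present for that wide job's whole life. In the second case Lemma C.2 gives $v_2\ge v_1-1$ throughout, so job $\ell$ has done at least $A-\tau\ge A-1$ work.

Since $w_2(v)\ge(A-1)(v-A)$, job $\ell$ costs at least

$$
(A-1)\big(A-1-A(\tau_\ell+\delta)\big)\ge A^2\Big(1-\tau_\ell-\delta-\frac2A\Big).
$$

This bound holds trivially when $\tau_\ell=1$. Summing over the group gives

$$
\frac{B_G}{nA^2}\ge1-\bar\tau-\delta-\frac2A+x\Big(1-\frac HA\Big).
$$

Adding $T_G/(m+n)\ge\bar\tau$ proves (6). By Lemma C.1,

$$
T+\frac{B}{n\Lambda A^2}\ge(1-\eta)(1+x-\xi). \tag{7}
$$

**BOA.** A narrow job at speed $A$ takes time $1$ and costs $A$. A wide job costs at most $A(A+1)$ at every speed, so its JCT can be made arbitrarily small. Hence

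$$
T_{\rm BOA}(b)\le\frac1{1+x}\qquad\text{for }b=n\Lambda A^2\Big(x+\frac{1+x}A\Big).
$$

**The ratio.** Suppose $B\le\beta b$. Then (7) gives $T\ge1-(\beta-1)x-o(1)$ as $\delta$, $\eta$ and $1/A$ tend to $0$. Thus $T$ is at least $T_{\rm BOA}(b)$ times

$$
(1+x)\big(1-(\beta-1)x\big)-o(1).
$$

At $x=(2-\beta)/(2(\beta-1))$ the product equals $\beta^2/(4(\beta-1))$. Choosing $m/n$ close enough to this value completes the proof. ∎

### C.3 Proof of Theorem 5.3

Fix an integer $R\ge2$, and let $\phi(v)=vU'(v)$. This function is bounded between positive constants on $[1,2]$. By hypothesis, there are therefore $S_1,S_2\ge2$ whose values $\phi_i=\phi(S_i)$ satisfy $\phi_2\ge4R^3\phi_1$. Choose $A$ so that $AU'(S_2)\ge2$ and $A\phi_1\ge\max(2S_1,S_2)$.

Wide jobs have work $2S_1$ and maximum speed $RS_1$. Narrow jobs have work $S_2$. Their GPU requirements are, respectively,

$$
w_1(v)=v+AU'(S_1)(v-1)^+,\qquad w_2(v)=v+\tfrac A2U'(S_2)\big(v-\tfrac{S_2}2\big)^+.
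$$

Take $m=R$, $n=1$ and $\delta=\eta=1/2$ in Lemma C.1.

**The scheduler.** Whenever a wide job runs faster than $S_1$, every narrow job present has speed at least $S_2$. To see this, note that taking GPUs from the wide job loses utility at rate at most $U'(S_1)/(1+AU'(S_1))<1/A$. A narrow job below speed $S_2$ would gain at rate at least $U'(S_2)/(1+AU'(S_2)/2)\ge1/A$.

Consider a group with $T_G<R$. Some wide job finishes within time $1$. Its work is $2S_1$ and its speed is at most $RS_1$, so it runs faster than $S_1$ for at least $1/R$ time units. There are two cases.

- The narrow job is present throughout. It then holds at least $A\phi_2/4$ GPUs for at least $1/R$ time units.
- The narrow job finishes first, and hence within time $3/2$. It then costs at least $\frac A2U'(S_2)(S_2-\frac34S_2)=A\phi_2/8$.

In both cases $B_G\ge A\phi_2/(4R)\ge R^2A\phi_1$, with horizon $3/2$. So every group satisfies $T_G/R+B_G/(R^2A\phi_1)\ge1$. Setting $b=4RA\phi_1\Lambda$, Lemma C.1 gives

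$$
\frac{\lambda T}{4\Lambda}+\frac Bb\ge\frac R8.
$$

**BOA.** A wide job at speed $RS_1$ takes time $2/R$ and costs at most $2S_1+2A\phi_1\le3A\phi_1$. A narrow job at speed $S_2/2$ takes time $2$ and costs $S_2\le A\phi_1$. This policy meets the budget $b$, so $\lambda T_{\rm BOA}(b)\le4\Lambda$. Taking $R\ge16C$ completes the proof. ∎

### C.4 Proof of Theorem 5.4

**The cost formula.** Let $W(t)$ be the work done by time $t$. Integrating the efficiency constraint gives

$$
c_-\int_0^tK\le W(t)\le c_+\int_0^tK.
$$

It therefore suffices to show that $W(t)/t\to\rho$.

Fix $\epsilon>0$. A job that arrived before $(1-\epsilon)t$ and is unfinished at $t$ has JCT at least $\epsilon t$. Because the average JCT is finite, there are only $O(1/\epsilon)$ such jobs. Because the average work converges, each of them has work $o(t)$. Hence $(1-\epsilon)\rho t-o(t)\le W(t)\le\rho t+o(t)$, as required.

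**The lower bound.** Let $R\ge2$. One job arrives every $R$ time units, alternating between two classes.

- Class 1 has work $R$ and $s(k)=\min\{k,\ 1+(k-1)/R,\ R\}$.
- Class 2 has work $R^2$ and $s(k)=\min\{k,R^2\}$.

On $R^2$ GPUs every job takes time $1$. So $T_{\rm BOA}(b)\le1$ for $b=R$. Also, $\rho\ge R/2$.

If $c_-<2/R$, then $c_+<4/R$, and the cost formula gives $B\ge Rb/8$.

If $c_-\ge2/R$, then a class-1 job that is alone has speed $v\le1+K/R\le1+v/2$, so $v\le2$. Consider any class-1 arrival. If it finds the system empty, it stays for at least $R/2$ time units. Otherwise, the system was nonempty for the preceding $R$ time units. Each period of length $2R$ thus contains two arrivals and contributes at least $R/2$ to the total JCT, so $T\ge R/4$.

Taking $R\ge8C$ completes the proof. ∎
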